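\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf On characterization of distributions on connected Abelian}
\centerline{\bf Lie groups by the existence of optimal estimates}

\vskip 1 cm

\begin{center}
\parbox{125mm}{\small
Let $\mu$ be an arbitrary probability distribution on the circle group $\T$. We prove that
the family $\mu(\cdot-\theta)$ has, for every sample size $n\ge1$, an equivariant estimate
of $n\theta$ which is optimal in the sense of Rukhin if and only if a shift of $\mu$ is a
von Mises distribution (possibly multimodal), a convolution of a wrapped normal distribution
and a signed measure on $\{0,\pi\}$, a cardioid distribution, or a mixture of the Haar
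distributions of the subgroups of orders $l$ and $2l$. The form of the estimate is not
prescribed. On the group $\R^m\times\T^d$ we prove that every distribution with this property
which is not singular is composed of von Mises factors and a solution of Rukhin's functional
equation.}
\end{center}

\vskip 1 cm

Gaussian distributions on groups are usually characterized by the optimality of one given
estimate, the sum of the observations. In this article we find what follows when an optimal
estimate is only known to exist.

Throughout, $X=\R^m\times\T^d$ is a connected Abelian Lie group, where $\T=\R/2\pi\Z$. Its
character group is $Y=\R^m\times\Z^d$, and $(x,y)=e^{i\la x,y\ra}$. We write ${\rm M}^1(X)$
for the set of probability distributions on $X$, $\Gamma(X)$ for the set of Gaussian ones, and
$\widehat\mu(y)=\int_X(x,y)d\mu(x)$. We say that $\mu$ is not singular if it has a nonzero
absolutely continuous component. Put $X_{(L)}=\{x\in X: Lx=0\}$ and $\Z(l)=\T_{(l)}$, and let
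$m_{\Z(l)}$ be the Haar distribution of $\Z(l)$. The Haar measure of a torus has mass 1.

Let ${\bf x}=(x_1,\dots,x_n)$ be a sample from the distribution $\mu(\cdot-\theta)$,
$\theta\in X$. Put $S=x_1+\dots+x_n$ and ${\bf z}=(x_2-x_1,\dots,x_n-x_1)$. Let $\Pi$ be the
class of Borel maps $f:X^n\to X$ which increase by $nc$ when $c\in X$ is added to all
observations. Following Rukhin \cite{Ru1} (see also \cite[\S 7.10]{KLR}), we call $f\in\Pi$ an
optimal estimate of $n\theta$ if it minimizes in $\Pi$ all the risks
$$
{\bf E}_\theta|(f({\bf x}),y)-(n\theta,y)|^2,\quad y\in Y,
$$
at once. Denote by ${\cal O}(X)$ the set of distributions $\mu$ for which an optimal estimate
exists for every $n\ge1$.

Rukhin \cite{Ru1} showed that optimality of the sum $S$ leads to the equation
\begin{equation}\label{1}
\prod_{j=1}^n\widehat\mu(y_j+y)=\prod_{j=1}^n\widehat\mu(y_j-y),\quad \sum_{j=1}^ny_j=0,\quad
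y_j,y\in Y,
\end{equation}
and derived from it a characterization of Gaussian distributions on locally compact Abelian
groups without elements of order 2. Feldman and Graczyk \cite{FG} studied nonvanishing
solutions of (\ref{1}), $n\ge3$, when such elements are present. On groups without a circle
subgroup they obtained convolutions of a Gaussian distribution and a distribution on
$X_{(2)}$. They obtained the same representation with a signed measure when $X_{(2)}$ is
finite, $n$ is odd and $\widehat\mu^n>0$.

Estimates of unspecified form were considered by Rukhin for the parameter $\theta$ itself, in
his work on strongly symmetric families and universal estimators \cite{Ru2, Ru3, Ru4}. There
the likelihood $\prod_jp(x_j-\theta)$ has to be symmetric, and for regular densities $p$ its
logarithm leads to exponential families. The known example on the circle is the von Mises
law. For the parameter $n\theta$ the likelihood is summed over the cosets of $X_{(n)}$, so
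this approach does not apply.

We describe ${\cal O}(\T)$ completely, with no assumption on $\mu$ (Theorem 2). Thus one
property singles out together three standard laws of directional statistics \cite{MJ}: the
von Mises, the wrapped normal and the cardioid law. The basis is Theorem 1, which holds in
every dimension for distributions that are not singular. It says that after von Mises factors
are removed, the existence of optimal estimates already implies equation (\ref{1}). The
characteristic function may have zeros. Theorem 1 also gives the full list of distributions on
$X$ which are not singular and admit optimal estimates of $\theta$ for all $n$ (Theorem 3).

We start from Rukhin's criterion \cite{Ru1} in the following form. Let $\nu_{\bf z}$ be the
conditional distribution of $S$ given ${\bf z}$ for $\theta=0$.

\bigskip

{\bf Lemma 1}. {\it An optimal estimate for the sample size $n$ exists if and only if for
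almost every ${\bf z}$ there is $g\in X$ such that}
\begin{equation}\label{2}
\widehat\nu_{\bf z}(y)=|\widehat\nu_{\bf z}(y)|(g,y),\quad y\in Y.
\end{equation}

{\bf Proof}. The class $\Pi$ consists of the estimates $S-g({\bf z})$, and the risk equals
$2-2\,{\rm Re}\,{\bf E}[\widehat\nu_{\bf z}(y)(g({\bf z}),-y)]$. If $y\ne0$, then
$(g({\bf z}),y)$ can be any Borel function of modulus 1. Hence the risk is minimal exactly
when (\ref{2}) holds almost surely for this $y$. It suffices to use a countable dense set of
characters $y$. Conversely, a solution $g$ of (\ref{2}) can be chosen measurably in ${\bf z}$
by the measurable selection theorem.

\bigskip

If $\mu$ has a density $p$, put
$$
c_y({\bf x})=\int_X\prod_{j=1}^np(x_j+\theta)\,(\theta,-ny)\,d\theta .
$$
Then $c_y({\bf x})=c_0({\bf x})(S,y)\overline{\widehat\nu_{\bf z}(y)}$. So the criterion says
that for almost every ${\bf x}\in X^n$ there is $f\in X$ such that
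\begin{equation}\label{3}
c_y({\bf x})=|c_y({\bf x})|(f,y),\quad y\in Y.
\end{equation}
We shall often use an elementary fact. If a real function $\psi$ on a symmetric subset of
$\mathbb{Q}^d$ satisfies $\sum\psi(y_i)=0$ whenever $\sum y_i=0$, then $\psi$ is the
restriction of a linear function.

\bigskip

{\bf Theorem 1}. {\it Let $X=\R^m\times\T^d$, and let $\mu\in{\cal O}(X)$ be not singular. Then
a shift of $\mu$ has a continuous density
\begin{equation}\label{4}
p(x)=q(x)\exp\Big\{\sum_{i=1}^r\kappa_i\,{\rm Re}\,(x,k_i)\Big\},\quad 0\le r\le d,\quad
\kappa_i>0,\quad k_i\in Y,
\end{equation}
with the following properties.

$(i)$ The function $q$ is invariant under an $r$-dimensional torus $K\subset X$ on which the
characters $k_1,\dots,k_r$ are linearly independent.

$(ii)$ Let $G$ be the connected component of zero of the common kernel of the $k_i$, and let
$\lambda\in{\rm M}^1(G)$ have density proportional to $q|_G$. Then $\widehat\lambda$ is
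nonnegative and satisfies equation $(\ref{1})$ on the character group of $G$ for every $n$.

$(iii)$ There is a torus $T\subset G$, possibly trivial, such that $\lambda=\gamma*\omega$,
where $\gamma\in\Gamma(G)$ is symmetric and $\omega$ is a signed measure on the compact group
$\{x\in G:2x\in T\}$ whose density on this group is a trigonometric polynomial.

Conversely, if a continuous density has the form $(\ref{4})$, $(i)$ holds and
$\lambda\in{\cal O}(G)$, then the corresponding distribution belongs to ${\cal O}(X)$.}

\bigskip

{\bf Proof}. We begin with the converse. The addition map $K\times G\to X$ is a finite
covering. Write $x_j=x_j'+x_j''$ and $\theta=\theta'+\theta''$ accordingly. Then
\begin{equation}\label{5}
\prod_jp(x_j+\theta)=\exp\Big\{\sum_i\kappa_i\,{\rm Re}\Big[(\theta',k_i)\sum_j(x_j,k_i)\Big]\Big\}
\prod_jq(x_j''+\theta'').
\end{equation}
The characters $k_i$ map $K$ onto $\T^r$, so the first factor is a shift of a positive
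definite function on $K$. Hence $c_y({\bf x})$ is a product of two integrals, each of which
has the form (\ref{3}).

Now let $\mu\in{\cal O}(X)$. By Lemma 1 with $n=1$ we may assume, after a shift, that
$$
a(y):=\widehat\mu(y)\ge0,\quad y\in Y.
$$
In particular $\mu$ is symmetric and $a$ is even. The sample size 2 will give regularity
(Lemmas 2 and 4). Large samples will give functional equations which do not contain the
unknown estimate (Lemmas 5 and 6), and we solve them in Lemmas 7 and 8.

\bigskip

{\bf Lemma 2}. {\it The function $a$ is integrable, so $\mu$ has a continuous density $p$.}

\bigskip

{\bf Proof}. Let $n=2$ and $z=x_2-x_1$. The map $(x_1,x_2)\mapsto(-x_2,-x_1)$ shows that
$\nu_z$ is symmetric. So in (\ref{2}) we have $(g,y)=\pm1$ on the open subgroup generated by
$\{y:\widehat\nu_z(y)\ne0\}$. Such a character extends to a character of $Y$ of finite order.
Therefore we can take for $g(z)$ a Borel function on $X$ all of whose values have finite order.
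The sets $E_L=\{z:g(z)\in X_{(L)}\}$ cover $X$ and grow when $L$ is replaced by a multiple.

Let $B_\delta$ be the open cube with center zero and small side $2\delta$, and let $|B_\delta|$
be its Haar measure. The product $\chi$ of the functions $(1-|t|/4\delta)_+$ of all coordinates
is positive definite, so $\nu_z*\chi$ is maximal at $g(z)$. This gives
$\nu_z(s+B_{2\delta})\le2^{m+d}\nu_z(g(z)+B_{4\delta})$ for all $s\in X$. Fix $L$ and put
$$
h_\delta(u_1,u_2)=|B_\delta|^{-2}\,{\bf P}\{x_1\in u_1+B_\delta,\ x_2\in u_2+B_\delta,\ z\in E_L\}.
$$
The probability here does not exceed
$$
2^{m+d}\,{\bf P}\{z\in u_2-u_1+B_{2\delta},\ S\in X_{(L)}+B_{4\delta}\}.
$$
On the last event both $2x_2=z+S$ and $-2x_1=z-S$ lie in $u_2-u_1+X_{(L)}+B_{6\delta}$. These
variables are independent and identically distributed, and $X_{(L)}$ is finite. Hence there is
a finite measure $\mu_L$ such that
\begin{equation}\label{6}
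h_\delta(u_1,u_2)\le\varphi_\delta^2(u_2-u_1),\qquad
\varphi_\delta(u)=\mu_L(u+B_{6\delta})/|B_\delta|.
\end{equation}
Up to this point the argument is valid for singular $\mu$ as well.

Write $\mu=p\,dx+\mu_s$, where $\mu_s$ is singular and $p\ne0$. By the differentiation theorems
for measures, $\varphi_\delta$ has a finite limit as $\delta\to0$ almost everywhere, whereas
$h_\delta\to\infty$ almost everywhere on $\{u_2-u_1\in E_L\}$ with respect to the singular
measure $\mu_s\times p\,dx$. But under this measure $u_2-u_1$ has an absolutely continuous
distribution. Since $L$ is arbitrary, (\ref{6}) forces $\mu_s=0$.

Letting $\delta\to0$ in (\ref{6}) for all $L$, we get $p(u_1)p(u_2)\le\varphi(u_2-u_1)$ almost
everywhere, with a function $\varphi$ that is finite almost everywhere. Take a bounded set $M$
with $|M|>0$ on which $p\ge c>0$, and then $N$ such that
$|\{u\in M+B_1:\varphi(u)>N\}|<|M|$. We obtain $p\le N/c$ almost everywhere on $B_1$. A
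nonnegative characteristic function of a density bounded near zero is integrable.

\bigskip

{\bf Lemma 3}. {\it An automorphism of $X$ takes $\mu$ to the product of a nondegenerate
symmetric Gaussian distribution on $\R^m$ and a distribution from ${\cal O}(\T^d)$ with a
nonnegative characteristic function.}

\bigskip

{\bf Proof}. We use Hudson's theorem \cite{Hu, SC}: if $0\ne h\in L^2(\R^m)$ and
$\int h(\xi+\eta)\overline{h(\xi-\eta)}e^{i\la\eta,u\ra}d\eta\ge0$ for all $\xi,u$, then $h$ is
the exponential of a quadratic polynomial. We also use Hardy's theorem: if a function on $\R^N$
and its Fourier transform with the kernel $e^{-2\pi i\la\cdot,\cdot\ra}$ are both
$O(e^{-\pi|\cdot|^2})$, then the function is a multiple of $e^{-\pi|\cdot|^2}$. The way it is
applied below is taken from \cite{GZ}.

Let $n=2$ and $\xi\in\R^m\subset Y$. Since $g(z)$ has finite order, $\widehat\nu_z(\xi)\ge0$.
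Hence $a(k+\xi)a(k-\xi)={\bf E}[\widehat\nu_z(\xi)(z,k)]$ is a positive definite integrable
function of $k\in Y$. For $j\in\Z^d$ put $a_j(\xi)=a(\xi,j)$ and
$$
{\cal A}_j(\xi,u)=\int_{\R^m}a_j(\eta+\xi/2)a_j(\eta-\xi/2)e^{2\pi i\la\eta,u\ra}d\eta .
$$
Then $\sum_j{\cal A}_j(\xi,u)e^{i\la j,v\ra}\ge0$ for all $v\in\T^d$, and so
$|{\cal A}_j|\le{\cal A}_0$. The function $a_0$ is real and even, and Hudson's theorem applies
to it. After a linear change of coordinates $a_0(\xi)=e^{-\pi|\xi|^2}$, and then
$|{\cal A}_j|^2\le e^{-\pi(|\xi|^2+|u|^2)}$. By Moyal's identity $|{\cal A}_j|^2$ coincides with
its Fourier transform up to the rotation $(\xi,u)\mapsto(u,-\xi)$. By Hardy's theorem it is a
multiple of $e^{-\pi(|\xi|^2+|u|^2)}$. Now ${\cal A}_j(0,u)$ is the Fourier transform of
$a_j^2$, so Cram\'er's theorem on the components of a Gaussian distribution gives
$a_j(\xi)=b_ja_0(\xi-\xi_j)$ with $b_j\ge0$ and $\xi_j\in\R^m$. Here $\sum b_j<\infty$, and
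$$
p(u,v)=Ce^{-|u|^2/4\pi}\sum_jb_je^{i\la\xi_j,u\ra+i\la j,v\ra},\quad u\in\R^m,\ v\in\T^d.
$$

Take any $n$ and a sample $x_l=(u_l,v_l)$ with $\sum u_l=0$. The integral of
$\prod_lp(u_l+t,v_l+v)$ over $v\in\T^d$ is proportional to $e^{-n|t|^2/4\pi}\Psi(t)$, where
$$
\Psi(t)=\sum_{j_1+\dots+j_n=0}\ \prod_lb_{j_l}e^{i\la\xi_{j_l},u_l+t\ra+i\la j_l,v_l\ra}
$$
is almost periodic. By (\ref{3}), for almost all such samples this integral is symmetric about
a point $t_0$, that is, $\Psi(t)=e^{n\la t_0,t-t_0\ra/\pi}\Psi(2t_0-t)$. If $t_0\ne0$, then $\Psi$
tends to zero on each ray with direction $-t_0$, and hence vanishes. So $\Psi$ is even in either
case, and by continuity this is true for $u_l=0$ and all $v_l$. Comparing Fourier coefficients
in the $v_l$, we find that $\sum\xi_{j_l}=0$ whenever $\sum j_l=0$ and all $b_{j_l}>0$. Thus
$\xi_j=\Xi j$ for a linear map $\Xi$, and the automorphism $(u,v)\mapsto(u,v+\Xi^*u)$ splits
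$\mu$. The second factor belongs to ${\cal O}(\T^d)$ by (\ref{3}) with $y\in\Z^d$.

\bigskip

Continue the proof of Theorem 1. The Gaussian factor can be included in $G$ and $\gamma$, so we
assume that $X=\T^d$ and $Y=\Z^d$. Put $A=\{k\in Y:a(k)>0\}$. If $A$ does not span $\R^d$, then
the Haar distribution of a torus splits off in the same way and can be included in $G$, $T$ and
$\omega$. So we also assume that $A$ spans $\R^d$. By continuity and compactness, (\ref{3}) now
holds for all ${\bf x}$. Put
$$
P(s)=\sum_ka(k)e^{\la k,s\ra},\quad \Lambda=\ln P,\quad \Omega=\{s\in\R^d:P(s)<\infty\}.
$$
The function $\Lambda$ is even, convex and lower semicontinuous, and $p(x)=P(ix)$.

\bigskip

{\bf Lemma 4}. {\it The set $\Omega$ is open.}

\bigskip

{\bf Proof}. For $n=2$ and small $u$ consider the real functions
$$
w_y(u)=c_y(u/2,-u/2)=\sum_ka(y+k)a(y-k)e^{i\la k,u\ra}.
$$
If $w_y(0)=0$, then $w_y\equiv0$. The subgroup generated by the remaining $y$ is generated by
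finitely many of them, and these have $w_y>0$ in a common neighbourhood of zero. By (\ref{3}),
all $w_y$ are nonnegative in this neighbourhood. Take a smooth function $\chi\ge0$ supported
there, with $\widehat\chi\ge0$ and $\widehat\chi(0)=1$. For every $l\in Y$,
$$
a(y+l)a(y-l)\le\int w_y(u)\chi(u)e^{-i\la l,u\ra}du\le\sum_ka(y+k)a(y-k)\widehat\chi(k).
$$
Choose $R$ with $\sum_{|k|>R}\widehat\chi(k)\le1/2$. Taking the supremum over $l$ we get
\begin{equation}\label{7}
\sup_la(y+l)a(y-l)\le C\max_{|k|\le R}a(y+k)a(y-k),\quad y\in Y.
\end{equation}
This inequality remains true for $a_s(k)=a(k)e^{\la k,s\ra}$. Fix a representative in $A$ of each
coset of $2Y$ which meets $A$. For $k\in A$ apply (\ref{7}) with $y+l=k$ and $y-l$ equal to the
representative of $k$. We find constants $C_s$ and $R'$ such that
$\beta(N)=C_s\sup_{|k|\ge N}a_s(k)$ satisfies $\beta(2N+R')\le\beta^2(N)$. If $s\in\Omega$, then
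$\beta(N)\to0$, and iteration shows that $\beta$ decreases exponentially. Hence $s$ is an
interior point of $\Omega$.

\bigskip

The functions
$$
C_y({\bf t})=\sum_{l_1+\dots+l_n=ny}\ \prod_{j=1}^na(l_j)e^{\la l_j,t_j\ra}
$$
are holomorphic for ${\rm Re}\,t_j\in\Omega$, and $C_y(i{\bf x})=c_y({\bf x})$. If $\sum y_i=0$,
then by (\ref{3}) the product $\prod c_{y_i}$ is real, so it equals $\prod c_{-y_i}$. By analytic
continuation,
\begin{equation}\label{8}
\prod_iC_{y_i}({\bf t})=\prod_iC_{-y_i}({\bf t})\quad\text{whenever}\quad\sum_iy_i=0.
\end{equation}

Let $D$ be the interior of the convex hull of $A$. For $y\in D$ the function
$\Lambda(s)-\la y,s\ra$ tends to infinity as $|s|\to\infty$. So it has a unique minimum point
$s_y\in\Omega$, and $\nabla\Lambda(s_y)=y$. Denote the minimum by $-\Lambda^*(y)$, and the
Hessian of $\Lambda$ at $s_y$ by $\Sigma_y$. The function $\Lambda^*$ is convex and finite on $D$,
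the matrix $\Sigma_y$ is positive definite, $s_{-y}=-s_y$ and $\Sigma_{-y}=\Sigma_y$.

\bigskip

{\bf Lemma 5}. {\it Let $t_1,\dots,t_N\in\Omega$, let $w_j>0$ be rational numbers with sum $1$,
and put
$$
{\cal L}(y)=\min_s\Big[\sum_jw_j\Lambda(s+t_j)-\la y,s\ra\Big].
$$
Then ${\cal L}(y)-{\cal L}(-y)$, $y\in Y\cap D$, is the restriction of a linear function.}

\bigskip

{\bf Proof}. We apply Cram\'er's change of measure. Let $Y_A$ be the subgroup generated by $A$.
Choose $n_0$ such that all $n_0w_j$ are integers and $n_0Y\subset Y_A$. Let $n$ run over the
multiples of $n_0$, and let ${\bf t}$ contain each $t_j$ exactly $nw_j$ times. If $s$ is the
minimum point, then
$$
C_y({\bf t})=e^{n{\cal L}(y)}\,{\bf P}\{\zeta_1+\dots+\zeta_n=ny\},
$$
where the $\zeta_l$ are independent and $nw_j$ of them have the distribution
$a(k)e^{\la k,s+t_j\ra}/P(s+t_j)$. Divide them into identically distributed blocks of length
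$n_0$. The sum of a block minus $n_0y$ has mean zero and finite variance. It takes values in
$Y_A$, and the differences of its values generate $Y_A$. By the local limit theorem
\cite[\S 7]{Sp} the probability is asymptotic to $cn^{-d/2}$ with $c>0$. Hence
$n^{-1}\ln C_y({\bf t})\to{\cal L}(y)$, and the lemma follows from (\ref{8}).

\bigskip

The set $D$ is the open unit ball of a seminorm $\|\cdot\|$. Let $V$ be the kernel of this
seminorm, and let $Y_V=Y\cap V$. For $y\in Y_V$ put
$$
H_y(t)=\Lambda(t+s_y)-\Lambda(t-s_y),\qquad J_y(t)=\Lambda(t+s_y)+\Lambda(t-s_y).
$$

{\bf Lemma 6}. {\it The group $Y_V$ spans $V$, the image of $A$ in $\R^d/V$ is finite, and
$\Omega=\R^d$. For all $t,t'\in\R^d$ both expressions
\begin{equation}\label{9}
H_y(t)\qquad\text{and}\qquad\big\la\Sigma_y^{-1}(\nabla H_y(t)-2y),\nabla J_y(t')\big\ra
\end{equation}
are additive functions of $y\in Y_V$.}

\bigskip

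{\bf Proof}. Suppose that $0<\|y_0\|<1/3$ for some $y_0\in Y$. Choose $\tau$ such that
$\la y_0,\tau\ra=\|y_0\|$ and $|\la\eta,\tau\ra|\le\|\eta\|$ for all $\eta$. Then
$\Lambda(\pm R\tau)\le\Lambda(0)+R$ for $R>0$. Apply Lemma 5 with $t_1=R\tau$, $t_2=0$,
$w_1=1/3$, $w_2=2/3$, and let $R\to\infty$. Substituting $s=0$ and $s=-R\tau$ we get
$$
{\cal L}(y)\le\Lambda(0)+R\min\{1/3,\ 2/3+\la y,\tau\ra\}.
$$
On the other hand, $\Lambda(s)\ge\la\eta,s\ra-\Lambda^*(\eta)$ gives
$$
{\cal L}(y)\ge R\la\eta_1,\tau\ra/3-O(1)\quad\text{if}\quad 3y=\eta_1+2\eta_2,\quad
\eta_1,\eta_2\in D.
$$
For $y=\pm y_0$ every $\eta_1\in D$ is admissible, so ${\cal L}(y_0)-{\cal L}(-y_0)=o(R)$. Some
multiple $y$ of $y_0$ has $2/3\le\la y,\tau\ra=\|y\|<1$. For it, with $\eta_1=\eta_2=y$, we get
${\cal L}(y)-{\cal L}(-y)\ge2R/9-O(1)$. This contradicts linearity. Hence the image of $Y$ in
$\R^d/V$ is discrete, which proves the first two assertions.

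Next apply Lemma 5 to the points $0,t,t'$ with the weights
$1-\varepsilon-\varepsilon',\varepsilon,\varepsilon'$. For any finite set of elements $y\in Y_V$
and small $t,t'$, the numbers ${\cal L}(y)$ are analytic in $\varepsilon,\varepsilon'$ near zero,
by the implicit function theorem. So each linear relation given by Lemma 5 may be differentiated
at $\varepsilon=\varepsilon'=0$. With $v_y(t)=\nabla\Lambda(s_y+t)-y$ we have there
$$
\partial_\varepsilon{\cal L}(y)=\Lambda(s_y+t)-\Lambda(s_y),\qquad
\partial_\varepsilon\partial_{\varepsilon'}{\cal L}(y)=-\la\Sigma_y^{-1}v_y(t),v_y(t')\ra .
$$
The first formula gives the additivity of $H_y(t)$. Since $v_{-y}(t)=-v_y(-t)$, the second gives
the additivity of
$$
\la\Sigma_y^{-1}v_y(t),v_y(t')\ra-\la\Sigma_y^{-1}v_y(-t),v_y(-t')\ra .
$$
The even and odd parts of $v_y$ are $\nabla H_y/2-y$ and $\nabla J_y/2$. Taking the part which is
even in $t$ and odd in $t'$, we obtain the second expression in (\ref{9}). Each additivity
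relation is thus proved for small $t,t'$. It will hold everywhere by analyticity once we know
that $\Omega=\R^d$.

Take a basis $e_i$ of $Y_V$ and $0<\delta<1$ such that all $s_{e_i}\in(1-\delta)\Omega$. The
functions $H_{e_i}$ are analytic on $\delta\Omega$. For $y=\sum j_ie_i$ the identity
$$
\Lambda((1+\rho)s_y)=\Lambda((1-\rho)s_y)+\sum_ij_iH_{e_i}(\rho s_y)
$$
holds for small $\rho>0$, and hence as long as $\rho\le\delta$ and $(1+\rho)s_y\in\Omega$. Its right
side is bounded for $0\le\rho\le\delta$, whereas $\Lambda\to\infty$ at the boundary of the open set
$\Omega$. Therefore $(1+\delta)s_y\in\Omega$ for all $y\in Y_V$. If $\Omega\ne\R^d$, choose $\eta$
with $\sup_{s\in\Omega}\la\eta,s\ra=1$. Since $V^\perp\subset\Omega$, we have $\eta\in V$. For
$R\to\infty$ take $y=R\eta+\eta'\in Y_V$ with bounded $\eta'\in V$. Then
$$
\Lambda^*(y)=\la y,s_y\ra-\Lambda(s_y)\le R/(1+\delta)+\Lambda^*(\eta').
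$$
But $\Lambda^*(y)\ge R\la\eta,s\ra-O(1)$ for each fixed $s\in\Omega$, a contradiction.

\bigskip

So $P$ is an entire function, and the additivity relations for $e^{H_y}$ and for the second
expression in (\ref{9}) are identities between meromorphic functions. The form $\la\cdot,\cdot\ra$
is extended bilinearly.

\bigskip

{\bf Lemma 7}. {\it For $y\in Y_V$ the ratio $P(t+s_y)/P(t-s_y)$ is an entire function without
zeros.}

\bigskip

{\bf Proof}. Otherwise the ratio has nonzero order along a connected piece $W=\{\phi=0\}$ of a
smooth complex hypersurface, where $\nabla\phi\ne0$. Let ${\cal G}\subset\R^d$ be the countable
group generated by the vectors $s_{jy}$, $j\ge1$. For $g\in{\cal G}$ write
$P(t+g)=\phi^{Z(g)}(t)P_g(t)$, where $P_g$ is holomorphic and not identically zero on $W$. The
numbers $Z(g)$ are nonnegative integers, and $Z(s_y)\ne Z(-s_y)$. Choose $w\in W$ at which no
$P_g$ vanishes, and put $\nu=\nabla\phi(w)$. As $t\to w$ outside $W$,
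$$
\phi(t)\nabla\Lambda(t+g)\to Z(g)\nu,\qquad
\overline{\phi(t)}\,\nabla\Lambda(\bar t+g)\to Z(g)\bar\nu,
$$
where $\nabla\Lambda=\nabla P/P$. Put $\Delta_j^\pm Z(g)=Z(g+s_{jy})\pm Z(g-s_{jy})$. From
$H_{jy}=jH_y$ we get
$$
\Delta_j^-Z=j\Delta_1^-Z .
$$
By Lemma 6 the expression $\la\Sigma_{jy}^{-1}(\nabla H_y(t)-2y),\nabla J_{jy}(t')\ra$ does not
depend on $j\ge1$. Substitute $t'=\bar t+g$, multiply by $|\phi(t)|^2$, let $t\to w$ and divide by
$Z(s_y)-Z(-s_y)$. We find that $\la\Sigma_{jy}^{-1}\nu,\bar\nu\ra\Delta_j^+Z(g)$ does not depend
on $j$. Since $\la\Sigma_{jy}^{-1}\nu,\bar\nu\ra>0$,
$$
\Delta_j^+Z=\rho_j\Delta_1^+Z,\quad\rho_j>0.
$$
The numbers $\rho_j$ are rational, because $\Delta_1^+Z(0)$ is a positive integer. All our
operators commute, and $(\Delta_j^+)^2=4+(\Delta_j^-)^2$. Hence
\begin{equation}\label{10}
\rho_j^2\big[4Z+(\Delta_1^-)^2Z\big]=4Z+j^2(\Delta_1^-)^2Z,\quad j\ge1.
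\end{equation}
Take $g$ with $Z(g)>0$, and put $\alpha=4Z(g)$, $\beta=(\Delta_1^-)^2Z(g)$. Then
$\alpha+\beta\ge2Z(g)>0$, and (\ref{10}) shows that $\beta\ge0$ and that all the numbers
$\sqrt{(\alpha+\beta)(\alpha+\beta j^2)}$ are integers. For $\beta>0$ their second differences are
positive and tend to zero, which is impossible. So $\beta=0$ and $\rho_j=1$. Now (\ref{10}) gives
$(\Delta_1^-)^2Z=0$ on all of ${\cal G}$. Thus $Z$ is affine on each two-sided progression with
difference $2s_y$. Being nonnegative, it is constant there, contrary to $Z(s_y)\ne Z(-s_y)$.

\bigskip

{\bf Lemma 8}. {\it There are $k_1,\dots,k_r\in Y_V\setminus\{0\}$, numbers $\kappa_i>0$ and a
decomposition $V=V_0\oplus\R k_1\oplus\dots\oplus\R k_r$, with projection $\sigma$ onto $V_0$, such
that for $y,y'\in Y_V$
\begin{equation}\label{11}
H_y(t)=2\la\sigma(y),t\ra+2\sum_{i=1}^r\kappa_i\sinh\la k_i,s_y\ra\sinh\la k_i,t\ra,
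\end{equation}
\begin{equation}\label{12}
\la\sigma(y'),s_y\ra=\la\sigma(y),s_{y'}\ra,\qquad\kappa_i\sinh\la k_i,s_{k_j}\ra=\delta_{ij}.
\end{equation}}

{\bf Proof}. By Lemma 7 the function $H_y$ is entire, and $e^{H_y}$ has the periods $2\pi i\Z^d$.
Hence
$$
H_y(t)=2\la\sigma(y),t\ra+\sum_{k\in Y}h_k(y)e^{\la k,t\ra},\quad 2\sigma(y)\in Y,
$$
where $\sigma$ and $h_k$ are additive in $y$. As $H_y$ is odd and real on $\R^d$, the $h_k$ are real
and $h_{-k}=-h_k$. Let $\tau\in V^\perp\cap\Z^d$ and $t\in\R^d$. The two functions
$P(t\pm s_y+\zeta\tau)$ are Laurent polynomials in $e^\zeta$ with the same exponents. Their ratio has
no zeros and no poles, so it is constant. Such vectors $\tau$ span $V^\perp$. Therefore
$\sigma(y)\in V$, and $h_k=0$ for $k\notin V$.

The expression $H_{y'}(t+s_y)-H_{y'}(t-s_y)$ is symmetric in $y,y'$. Comparing coefficients we
obtain the first equality in (\ref{12}) and
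$$
h_k(y')\sinh\la k,s_y\ra=h_k(y)\sinh\la k,s_{y'}\ra .
$$
By strict convexity, $\la k,s_k\ra>0$ for $0\ne k\in Y_V$. So if $h_k\not\equiv0$, then
$\ell_k(y)=\sinh\la k,s_y\ra$ is a nonzero additive function proportional to $h_k$.

Take any elements $k_1,\dots,k_r$ with $h_{k_i}\not\equiv0$ which are distinct up to sign, and write
$\ell_i=\ell_{k_i}$. Substituting $y=k_i\mp k_j$ we see that $\ell_i\ne\pm\ell_j$ for $i\ne j$. Choose
$y\in Y_V$ for which the numbers $|\ell_i(y)|$ are nonzero and distinct. Let $V_0$ be the span of
$\sigma(Y_V)$, and suppose that $v=\sum\alpha_ik_i\in V_0$ with real $\alpha_i$. By the first equality
in (\ref{12}), $\la v,s_y\ra$ is additive in $y$. Hence
$$
\sum_i\alpha_i\,{\rm arsinh}(j\ell_i(y))=cj,\quad j=1,2,\dots,
$$
and clearly $c=0$. For $x>1$ we have ${\rm arsinh}\,x=\ln2x+\sum_{N\ge1}c_Nx^{-2N}$ with all
$c_N\ne0$. It follows that $\sum_i\alpha_i\,{\rm sgn}(\ell_i(y))|\ell_i(y)|^{-2N}=0$ for all $N\ge1$,
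and so all $\alpha_i=0$.

Thus the elements $k$ with $h_k\not\equiv0$ form a finite set $\{\pm k_1,\dots,\pm k_r\}$, and the
$k_i$ are linearly independent modulo $V_0$. Writing $h_{k_i}=\kappa_i\ell_i$ we get (\ref{11}). The
gradient of (\ref{11}) at $t=0$ gives $y=\sigma(y)+\sum\kappa_i\ell_i(y)k_i$. This proves the
decomposition of $V$, the fact that $\sigma$ is the projection, and the second equality in
(\ref{12}). In particular $\kappa_i>0$.

\bigskip

We now finish the proof of Theorem 1. Let $U$ be the orthogonal complement of
$s_{k_1},\dots,s_{k_r}$. By (\ref{12}), $\R^d=U\oplus\R k_1\oplus\dots\oplus\R k_r$ and $V_0\subset U$.
We extend $\sigma$ to the corresponding projection of $\R^d$ onto $U$. Put
$$
Q(t)=P(t)\exp\Big\{-\sum_i\kappa_i\cosh\la k_i,t\ra\Big\}=\sum_{k\in Y}b(k)e^{\la k,t\ra},
$$
and set $b=0$ outside $Y$. By (\ref{11}),
\begin{equation}\label{13}
Q(t+s_y)=e^{2\la\sigma(y),t\ra}Q(t-s_y),\quad y\in Y_V.
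\end{equation}
For $y=k_i$ this shows that the set $B=\{k:b(k)\ne0\}$ lies in $U$. Therefore
\begin{equation}\label{14}
a\Big(k+\sum_ij_ik_i\Big)=b(k)\prod_iI_{j_i}(\kappa_i),\quad k\in Y\cap U,\ j_i\in\Z,
\end{equation}
where $I_j(\kappa)>0$ are the Fourier coefficients of $e^{\kappa\cos x}$, and $A=B+\sum\Z k_i$. So
$b\ge0$, $0\in B$, and $B$ spans $U$. In particular, $U$ and $\sigma$ are rational. We have obtained
(\ref{4}) and $(i)$, with $q(x)=Q(ix)$ and $K$ the image of $U^\perp$ in $\T^d$. The character group of
$G$ is identified with the lattice $\sigma(Y)$, and on it $\widehat\lambda=b/b(0)$. Note that
$\sigma(Y)\cap V=\sigma(Y_V)$.

Let $y_j\in Y_V$ and $\sum\sigma(y_j)=0$. By (\ref{13}), $Q(t+2\sum s_{y_j})$ is proportional to
$Q(t)$, so $\sum s_{y_j}$ is orthogonal to $B$ and hence to $U$. Consequently there is a bilinear form
$\Phi$ on $U\times V_0$ such that $\Phi(\eta,\sigma(y))=\la\eta,s_y\ra$, and (\ref{13}) takes the form
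\begin{equation}\label{15}
b(\eta+l)=b(\eta-l)e^{-2\Phi(\eta,l)},\quad\eta\in U,\ l\in\sigma(Y_V).
\end{equation}
On $V_0\times V_0$ the form $\Phi$ is symmetric by (\ref{12}). It is positive definite there because
$b(2l)=b(0)e^{-2\Phi(l,l)}$ is summable. Extend it to a positive definite symmetric form on $U$. By
(\ref{15}), the even function $b(\eta)e^{\Phi(\eta,\eta)/2}$ on $\sigma(Y)$ is constant on the cosets of
$2\sigma(Y_V)$. By Lemma 6 it vanishes on all but finitely many of them. This is $(iii)$, where $T$ is
the annihilator of $\sigma(Y)\cap V$ in $G$.

It remains to prove $(ii)$. First let $n$ be such that $n(y-\sigma(y))\in\sum\Z k_i$ for all $y\in Y$.
Take real vectors $t_j$ orthogonal to all $k_i$. By (\ref{14}), with $\eta=\sigma(y)$ and a constant
$N_y>0$,
\begin{equation}\label{16}
C_{\pm y}({\bf t})=N_y\,e^{\pm\la y,t_1+\dots+t_n\ra}\sum_{l_1+\dots+l_n=0}\ \prod_{j=1}^n
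b(\eta\pm l_j)e^{\la l_j,t_j\ra}.
\end{equation}
Suppose that $y\in A$ and that the image of $y$ in $\R^d/V$ is a vertex of the convex hull of the
image of $A$. Then in each nonzero term all $l_j$ lie in $\sigma(Y)\cap V=\sigma(Y_V)$. By (\ref{15})
the two sums in (\ref{16}) coincide, and
$$
\ln C_y({\bf t})-\ln C_{-y}({\bf t})=2\la y,t_1+\dots+t_n\ra .
$$
Such elements $y$ span $\R^d$: their images span $\R^d/V$, and their set is invariant under shifts by
$k_i$ and by $2\sigma(Y_V)$. By (\ref{8}) the left side is the restriction of a linear function to the
set of all $y$ with $C_y\not\equiv0$. So the equality holds on this whole set. For the other $y$ both
sums vanish. Hence the two sums in (\ref{16}) coincide for every $y\in Y$. Continuing them to imaginary
$t_j$ and comparing Fourier coefficients, we get
\begin{equation}\label{17}
\prod_{j=1}^nb(\eta+l_j)=\prod_{j=1}^nb(\eta-l_j),\quad\sum_{j=1}^nl_j=0,
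\end{equation}
for $\eta,l_j\in\sigma(Y)$. Since $b$ is even, this is equation (\ref{1}) for $\widehat\lambda$. For
arbitrary $n$ we repeat the collection $l_1,\dots,l_n$ a suitable number of times and extract a root,
using $b\ge0$. Theorem 1 is proved.

\bigskip

Under the nonvanishing assumption made in \cite{FG} the decomposition becomes a direct product.

\bigskip

{\bf Corollary 1}. {\it Let $\mu\in{\cal O}(X)$ be not singular, and let $\widehat\mu$ have no zeros.
Then there is a topological isomorphism $X\cong\T^r\times G$ which takes a shift of $\mu$ to the product
of $r$ von Mises distributions with densities $C_ie^{\kappa_i\cos x}$ and a distribution
$\gamma*\omega$, where $\gamma\in\Gamma(G)$ and $\omega$ is a signed measure on $G_{(2)}$.}

\bigskip

{\bf Proof}. After Lemma 3 we have $A=Y$. Hence $Y=(Y\cap U)\oplus\sum\Z k_i$ and $V=\R^d$, so that
$T=\{0\}$.

\bigskip

{\bf Remark 1}. Equation (\ref{1}) means that the distributions $\nu_{\bf z}$ are symmetric. As in the
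proof of Lemma 2, it follows that an optimal estimate for $\lambda$, if there is one, can be chosen to
differ from the sum by an element of finite order. For $d\ge2$ we do not list the distributions
$\lambda$ in $(iii)$ for which it exists.

\bigskip

For the circle we use Theorem 1 to obtain a necessary and sufficient condition. Here singular
distributions are also allowed.

\bigskip

{\bf Theorem 2}. {\it Let $\mu\in{\rm M}^1(\T)$. An optimal estimate of $n\theta$ exists for every
$n\ge1$ if and only if a shift of $\mu$ is one of the following distributions:

$(i)$ the von Mises distribution with density $Ce^{\kappa\cos lx}$, where $\kappa\ge0$ and $l$ is a
positive integer;

$(ii)$ a distribution with $\widehat\mu(k)=e^{-\alpha k^2}$ for even $k$ and
$\widehat\mu(k)=\beta e^{-\alpha k^2}$ for odd $k$, where $\alpha>0$, $\beta\ge0$;

$(iii)$ the cardioid distribution with density $1+\rho\cos x$, where $0\le\rho\le1$;

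$(iv)$ $\rho\,m_{\Z(l)}+(1-\rho)m_{\Z(2l)}$, where $0\le\rho\le1$ and $l$ is a positive integer.}

\bigskip

{\bf Proof}. We first check sufficiency. Case $(i)$ is covered by the converse part of Theorem 1. In
case $(ii)$ write $\widehat\mu(k)=\beta_ke^{-\alpha k^2}$. Then
$$
c_y({\bf x})=e^{-n\alpha y^2+iyS}R_y({\bf z}),\qquad
R_y({\bf z})=\sum_{l_1+\dots+l_n=0}\ \prod_j\beta_{y+l_j}e^{-\alpha l_j^2+il_jx_j}.
$$
The number $R_y$ is real and depends on $y$ only through its parity, and $R_0=c_0\ge0$. So the estimate
equal to $S$ if $R_1\ge0$ and to $S+\pi$ otherwise is optimal. In case $(iii)$ we have
$c_{\pm1}=(\rho/2)^ne^{\pm iS}$ and $c_y=0$ for $|y|>1$, so $S$ is optimal. In case $(iv)$ the
conditional distribution of $x_1$ given ${\bf z}$ is a $\Z(l)$-invariant distribution on $\Z(2l)$. It
is a shift of a distribution of type $(iv)$, and (\ref{2}) follows because $S-nx_1$ is a function of
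${\bf z}$.

Let now $\mu\in{\cal O}(\T)$, shifted so that $a=\widehat\mu\ge0$. Suppose that $\mu$ is not singular,
and apply Theorem 1. If $r=1$, then $q$ is constant and we get $(i)$. If $r=0$ and $T=\{0\}$, we get
$(ii)$. If $r=0$ and $T=\T$, then the density is a trigonometric polynomial of some degree $l$, and
(\ref{1}) holds for all $n$. Assume $l\ge2$. Take $n=2l$ and $y=1$, and let $y_j+y$ equal $l$ for $l+1$
indices and $-l$ for the other $l-1$ indices. The left side of (\ref{1}) is positive, but the right side
contains $a(-l-2)=0$. Hence $l\le1$ and we get $(iii)$.

For the singular case we need one more lemma.

\bigskip

{\bf Lemma 9}. {\it Let $\mu\in{\rm M}^1(\T)$ be singular, let $a=\widehat\mu\ge0$, and let an optimal
estimate exist for $n=2$. Then $\mu$ is discrete.}

\bigskip

{\bf Proof}. We keep the notation of the proof of Lemma 2 and put
$p_\delta(u)=\mu(u+B_\delta)/|B_\delta|$. Besides (\ref{6}) we have
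$h_\delta(u_1,u_2)\le p_\delta(u_1)p_\delta(u_2)$. Raising these bounds to the powers $1/4$ and $3/4$
we find
$$
h_\delta(u_1,u_2)\le\frac12\Big[\sqrt{p_\delta(u_1)}\,p_\delta(u_2)+p_\delta(u_1)\sqrt{p_\delta(u_2)}\Big]
\sqrt{\varphi_\delta(u_2-u_1)}.
$$
The integrals of $\varphi_\delta$ are bounded, so integration gives
${\bf P}\{z\in E_L\}\le C\|\sqrt{p_\delta}*p_\delta\|_2$ with $C$ independent of $\delta$. Since $\mu$
is singular, $\sqrt{p_\delta}\to0$ weakly in $L^2$. Also $|\widehat p_\delta|\le a$. If $a(k)\to0$, the
last norm would tend to zero, and all $E_L$ would have probability zero. Hence
$\beta=\limsup_{k\to\infty}a(k)>0$.

Given $\varepsilon>0$, choose $L$ with ${\bf P}\{z\notin E_L\}\le\varepsilon/2$. For $y\in L\Z$ we have
$\widehat\nu_z(y)\ge0$ on $E_L$, and therefore
\begin{equation}\label{18}
a(y+k)a(y-k)={\bf E}[\widehat\nu_z(y)e^{ikz}]\le a^2(y)+\varepsilon,\quad y\in L\Z,\ k\in\Z.
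\end{equation}
Take integers $j_i$ which are congruent modulo $4L$ and satisfy $a(j_i)\to\beta$ and
$y_i=(j_{i+1}-j_i)/4\to\infty$. Applying (\ref{18}) twice we get
$$
a(j_{i+1})a(j_i)\le a^2(2y_i)+\varepsilon\le(a^2(y_i)+\varepsilon)^2+\varepsilon.
$$
Since $\varepsilon$ is arbitrary, $\beta^2\le\beta^4$, that is, $\beta=1$. Recall that
$1-a(k\pm k')\le2(1-a(k))+2(1-a(k'))$. Taking differences, we see that $\limsup a=1$ along every
nonzero subgroup of $\Z$.

Fix $\varepsilon=1/12$. Replacing $L$ by a multiple, we may assume that $a(L)\ge1-\varepsilon$. There
are arbitrarily large $M\in2L\Z$ with $a(M)\ge1-\varepsilon$, and then $a\ge2/3$ at the points
$0,L,M,M+L$. Put ${\cal N}=\{k\in L\Z:a(k)\ge1/2\}$. If $k\in{\cal N}$, $k'$ is one of these four points
and $k+k'\in2L\Z$, then $(k+k')/2\in{\cal N}$ by (\ref{18}). So the closed set of real numbers at distance
at most $L$ from ${\cal N}$ is invariant under the maps $t\mapsto t/2$ and $t\mapsto(t+M)/2$. It contains
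zero, and hence contains $[0,M]$. Thus ${\cal N}$ has bounded gaps, and $\mu(\{0\})$, which is the mean
value of $a$, is positive.

Let $X_0$ be the countable subgroup generated by the atoms of $\mu$ and the elements of finite order.
If $\mu$ is not discrete, the event $\{x_1=0,\ x_2\notin X_0\}$ has positive probability, and $S=z$ on
it. So with positive probability $z\notin X_0$ and $\nu_z$ has an atom. By (\ref{2}) the largest atom
of $\nu_z$ is at $g(z)\in X_0$. Hence ${\bf P}\{S\in X_0,\ z\notin X_0\}>0$. But on the event
$S\in X_0$ both $x_1$ and $x_2$ are almost surely atoms of $\mu$. This contradiction proves the lemma.

\bigskip

Continue the proof of Theorem 2. Let $\mu$ be discrete, and put $p(x)=\mu(\{x\})$. This function is the
mean value of $a(k)e^{-ikx}$, so it is positive definite. Therefore $\{x:p(x)=p(0)\}$ is a finite
subgroup $\Z(l)$, the function $p$ is $\Z(l)$-invariant, and $p\le p_1<p(0)$ outside $\Z(l)$. Let $x$
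be an atom. The sample $(x,0,\dots,0)$ has positive probability. By (\ref{2}) the function
$$
F_n(\theta)=\sum_{c\in\Z(n)}p(x+\theta+c)\,p^{n-1}(\theta+c)
$$
is symmetric about a point where it is maximal. It is invariant under $\Z(l)+\Z(n)$ and does not exceed
$p_1^{n-1}$ outside this subgroup, while $F_n(0)\ge p(x)p^{n-1}(0)$. So $F_n$ is even for large $n$.
Let $n$ run over the primes. The sets $\Z(n)\setminus\{0\}$ are disjoint, so the maximum of $p(\pm x+c)$
over them tends to zero. Hence $F_n(\pm x)/p^{n-1}(x)\to p(x\pm x)$, and $p(2x)=p(0)$. Thus all atoms
lie in $\Z(2l)$, and we get $(iv)$. Theorem 2 is proved.

\bigskip

{\bf Remark 2}. No finite set of sample sizes suffices in Theorem 2. Let $l$ be a prime, and let $\mu$
have the density $1+\cos lx$. If $l$ does not divide $n$, then $c_y=0$ for $y\ne0,\pm l$, and
$c_{\pm l}=2^{-n}e^{\pm ilS}$. So $S$ is optimal for all $n<l$, although no shift of $\mu$ is on the list.

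\bigskip

Finally we consider the parameter $\theta$ itself. Its optimal estimates are defined as above, with $nc$
and $n\theta$ replaced by $c$ and $\theta$. For regular densities the next statement is close to the
results of \cite{Ru2, Ru3}. Here no regularity is required.

\bigskip

{\bf Theorem 3}. {\it Let $X=\R^m\times\T^d$, and let $\mu\in{\rm M}^1(X)$ be not singular. An optimal
estimate of $\theta$ exists for every $n\ge1$ if and only if a shift of $\mu$ has the density
$$
C\exp\Big\{-\psi(u)+\sum_{i=1}^r\kappa_i\,{\rm Re}\,(x,k_i)\Big\},\quad x=(u,v)\in\R^m\times\T^d,
$$
where $\psi$ is a positive definite quadratic form, $\kappa_i>0$, and the restrictions of the characters
$k_i$ to $\T^d$ are linearly independent.}

\bigskip

{\bf Proof}. The proof of Lemma 1 now gives the following criterion: for almost every ${\bf x}$ a shift
of the function $\theta\mapsto\prod_jp(x_j+\theta)$ has a nonnegative Fourier transform. For the stated
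densities choose an $r$-dimensional torus $K\subset\T^d$ on which the $k_i$ are independent. Both factors
in (\ref{5}) are then shifts of positive definite functions, which proves sufficiency.

If $f$ is optimal for $\theta$, then ${\bf E}_0[(f,y)|{\bf z}]\ge0$ for all $y$, and so $nf$ is optimal
for $n\theta$. Hence the proof of Theorem 1 applies. Its reductions to a torus preserve the new criterion,
and it remains to show that $B=\{0\}$. Identity (\ref{8}) now holds for all $y_i\in n^{-1}Y$. Formula
(\ref{16}) is also true for $y=\eta=k/n$, where $k\in B$. So the same argument gives (\ref{17}) for this
$\eta$, all $l_j\in U$ and arbitrarily large $n$. Take $l_1=k-\eta$ and $l_2=\dots=l_n=-\eta$. We obtain
$2k/n\in B\subset\Z^d$, and therefore $k=0$. Theorem 3 is proved.

\end{document}
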